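\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\tilde\sigma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Wc}{\mathcal{W}_1}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\He}{He}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Superpolynomial rates and lower bounds for sampled\\
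non linear (compound marked) Hawkes processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Massat's quantitative functional CLT rests on a Wasserstein bound between a compensated Hawkes process and a Brownian motion, both sampled at $n$ points of $[0,T]$. We ask how small this distance can be. It is at least of order $T^{-1/2}$ for monotone self-exciting processes, and whenever the interaction strength $\rho$ is below an explicit threshold, equal to $1/4$ without marks. In the full subcritical class, however, there is no polynomial lower bound. For every $\rho_0\in(1/2,1)$ we construct an unmarked non linear Hawkes process with $\rho\le\rho_0$ for which the distance decays faster than every power of $T$, uniformly in $n\le T^{1-\eps}$. For fixed $n$, every exact rate $T^{-q/2}$, $q\in\NN^*$, also occurs. With suitable marks, $\rho$ can be arbitrarily small.
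\end{abstract}

\section{Introduction}

In a non linear compound marked Hawkes process, the event at time $T_i>0$ carries a mark $X_i$ with law $\vartheta$, independent of the past. The mark fixes a claim $g(X_i)\ge0$ and the weight $b(X_i)$ of the event in the intensity:
\begin{equation}\label{eq:model}
L_t=\sum_{T_i\le t}g(X_i),\qquad
\lambda_t=h\Big(\sum_{T_i<t}b(X_i)\,\phi(t-T_i)\Big).
\end{equation}
The baseline is absorbed in the $\alpha$-Lipschitz function $h$, and $g\equiv b\equiv1$ is the unmarked case. With $m_{f,i}=\int|f|^i\,d\vartheta$, the process is subcritical if $\rho:=\alpha\|\phi\|_{\LL^1}m_{b,1}<1$. We study
\[
M_t=L_t-m_{g,1}\int_0^t\lambda_s\,ds,\qquad F^{(T)}=\big(M_{tT}/\sqrt T\big)_{t\in[0,1]}.
\]

\subsection{Convergence rates for Hawkes processes}

Functional central limit theorems are due to Bacry, Delattre, Hoffmann and Muzy \cite{BDHM} in the linear case, and to Zhu \cite{Zhu} for increasing $h$ and positive decreasing $\phi$. A Wasserstein bound $CT^{-1/2}$ for $F^{(T)}_1$ was given by Hillairet, Huang, Khabou and R\'eveillac \cite{HHKR} for some linear processes, and by Coutin, Massat and R\'eveillac \cite{CMR} for non linear ones. See \cite{M2} for the integrated intensity.

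Massat \cite{M} allows marks, removes all monotonicity assumptions, and bounds the functional Wasserstein distance between $F^{(T)}$ and a Brownian motion $\ts B$ by $CT^{-1/10}\ln T$. The central estimate there concerns the sampling operator $(\Pi_nx)(t)=x(\lfloor nt\rfloor/n)$. For $1\le n\le T$, \cite[Theorem 3.3]{M} reads
\begin{equation}\label{eq:massat}
d_n(T):=d_W\big(\Pi_nF^{(T)},\Pi_n(\ts B)\big)\le C\Big(\frac{n^2}{T}+\frac n{\sqrt T}\Big(1+\ln\frac Tn\Big)\Big).
\end{equation}

Classical results suggest a polynomial barrier to improving \eqref{eq:massat}. A compound Poisson process with positive claims has positive third and fourth cumulants. On a fixed Wiener chaos, these two cumulants determine the rate for smooth test functions \cite{BBNP}. For i.i.d.\ sums one gains powers by matching moments \cite{Ibr,Bob}, but only the Gaussian law matches all of them. We know of no Hawkes process for which a rate faster than $T^{-1/2}$ has been established.

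\subsection{Our contribution}

We prove that the barrier $T^{-1/2}$ holds in Zhu's monotone setting and for weak interactions (Theorem \ref{thm:lower}). Our main result is that, in the generality of \cite{M}, there is no polynomial barrier at all (Theorem \ref{thm:main}). One fixed unmarked process, with bounded intensity and a rapidly decreasing kernel, satisfies
\[
d_n(T)\le C_q\sqrt n\,(n/T)^{q/2}\qquad\text{for all }q\in\NN^*\text{ and }1\le n\le T.
\]
The case $q=1$ is the main term of \eqref{eq:massat} without the logarithm.

Two kinds of cumulants must be cancelled: those which grow linearly in time, and the bounded ones created at the grid points and by the empty initial history. A refractory period cancels the linear term of the third cumulant. We show that the remaining coefficients, apart from some trivial relations, can then be \emph{prescribed arbitrarily} (Theorem \ref{thm:borel}). Each is adjusted by a weak feedback on a new and much longer time scale. The feedback is stored in the low-order digits of the scalar argument of $h$, at a vanishing cost in $\rho$.

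Prescribing coefficients at separated scales is reminiscent of Borel's lemma, and scale-by-scale constructions are a familiar source of counterexamples for the CLT, see \cite{Bra}. To pass from cumulants to distances we follow the strategy of G\"otze and Hipp \cite{GH}, based on a conditional Cram\'er condition, and add a telescoping argument for large $n$. Edgeworth expansions for the linear exponential Hawkes process were obtained by Goda \cite{Goda}.

Section \ref{sec:not} fixes the framework. Section \ref{sec:main} contains the theorems and their proofs, which rely on the lemmata of Section \ref{sec:tech}.

\section{Notation and preliminaries}\label{sec:not}

\subsection{General notations}

We write $\vartheta(f)=\int f\,d\vartheta$, and $O(t^{-\infty})$ for a quantity that is $O(t^{-j})$ for every $j$. The distance $d_W$ is the $1$-Wasserstein distance for the supremum norm on $[0,1]$, and $\Wc$ is the one on $\RR^d$ for the $\ell^1$ norm. Thus $d_1(T)=\Wc(M_T/\sqrt T,\mathcal N(0,\ts^2))$. Testing with functions of $x(1)$ or of $x(1/n)$ gives
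\begin{equation}\label{eq:mono}
d_n(T)\ge d_1(T),\qquad d_n(T)\ge n^{-1/2}d_1(T/n).
\end{equation}

\subsection{Non linear compound marked Hawkes processes}

We use the Poisson imbedding of \cite{BM}. Let $N$ be a Poisson measure on $\RR\times\RR_+\times\RR$ with intensity $dt\,dz\,\vartheta(dx)$. An atom $(t,z,x)$ is accepted as an event if $z\le\lambda_t$. For a function $f$ of the mark, put
\[
H^f_t=\int_{(0,t]\times\RR_+\times\RR}f(x)\one_{z\le\lambda_s}\,N(ds,dz,dx),\qquad
\Lambda_t=\int_0^t\lambda_s\,ds,\qquad M^f=H^f-\vartheta(f)\Lambda .
\]
Then $L=H^g$ and $M=M^g$. We also view these processes as random measures. Let $\sigma^2$ be the mean of the stationary intensity, and $\ts^2=\sigma^2m_{g,2}$. Throughout we assume $\vartheta(g|b|)>0$, and we set
\[
\tau=\frac{m_{g,3}\,m_{b,1}}{3\,m_{g,2}\,\vartheta(g|b|)}.
\]
The first assumption below is that of \cite{M}. The second describes the marks in our examples.

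\begin{assumption}\label{A}
$m_{g,4}$ and $m_{b,2}$ are finite, $\phi$ is locally bounded, $\int_0^\infty(1+t)|\phi(t)|\,dt<\infty$, $h>0$ is $\alpha$-Lipschitz, and $\rho<1$.
\end{assumption}

\begin{assumption}\label{B}
$g$ is bounded and $b$ takes values in $\{0,1\}$. We then write $p=m_{b,1}$.
\end{assumption}

\begin{definition}
Under Assumption \ref{B}, a family of pairs $(h,\phi)$, with $\phi\ge0$ bounded, is \emph{regular} if there are constants $\bar h$, $\alpha$, $\bar\rho\in(0,1)$ and $(C_j)$ such that $0\le h\le\bar h$, $h$ is $\alpha$-Lipschitz, $\alpha p\|\phi\|_{\LL^1}\le\bar\rho$, and $\int_0^\infty t^j\phi(t)\,dt\le C_j$ for all $j\in\NN$.
\end{definition}

A regular pair with $h>0$ satisfies Assumption \ref{A}. Let $\mathcal G_s$ be generated by $N$ outside the time interval $(s,s+4]$. Our Cram\'er condition is that, for some $c>0$,
\begin{equation}\label{C}\tag{C}
\EE\,\big|\EE[e^{\ii\theta(M_t-M_s)}\mid\mathcal G_s]\big|\le1-c\min(1,\theta^2)\qquad(s\ge0,\ t\ge s+4,\ \theta\in\RR).
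\end{equation}

\subsection{Asymptotic cumulants}

Let $K_{i,j}(t)$ be the Taylor coefficient of $\theta_1^i\theta_2^j$ in $\ln\EE\exp(\theta_1M_t+\theta_2(M_{2t}-M_t))$. For a regular pair, Lemma \ref{lem:cum} provides constants such that
\begin{equation}\label{eq:exp}
K_{i,j}(t)=\gamma_{i+j}\,t\,\one_{ij=0}+\beta_{i,j}+O(t^{-\infty}).
\end{equation}
We have $2\gamma_2=\ts^2$, and the coefficients of order one vanish. After normalization by $\sqrt t$, the coefficients that carry the factor $t^{-q/2}$ are $\gamma_{q+2}$ and the $\beta_{i,j}$ with $i+j=q$. Set
\[
\bc_1=\gamma_3,\qquad
\bc_q=\big(\gamma_{q+2},\ \beta_{q,0},\ (\beta_{i,q-i})_{1\le i\le q-2}\big)\in\RR^q\quad(q\ge2).
\]
The martingale property gives $\beta_{q-1,1}=0$, and taking $\theta_1=\theta_2$ gives $\sum_{i+j=q}\beta_{i,j}=\beta_{q,0}$. Hence $\bc_q=0$ implies that all the coefficients carrying $t^{-q/2}$ vanish.

The same lemma yields the limits $\varsigma^2=\lim t^{-1}\Var H^b_t$ and $\pi(f)=\lim t^{-1}\Cov(\Lambda_t,M^f_t)$ for bounded $f$. We shall need
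\begin{equation}\label{eq:chi}
\chi_1=\lim_{t\to\infty}\frac{\Cov(H^1_t,M^1_t)}t=\sigma^2+\pi(1),\qquad
\chi_2=\lim_{t\to\infty}\frac{\Cov(H^b_t,M_t)}t=\sigma^2\vartheta(gb)+p\,\pi(g).
\end{equation}
It\^o's formula gives $\EE M_t^3=m_{g,3}\EE\Lambda_t+3m_{g,2}\EE[M_t\Lambda_t]$, so that
\begin{equation}\label{eq:third}
6\gamma_3=\sigma^2m_{g,3}+3m_{g,2}\,\pi(g).
\end{equation}

\section{Main result}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{B} holds and $\tau<1/2$. Let $\frac\tau{1-\tau}<\rho_0<1$. There are regular pairs $(h,\phi)$, with $\inf h>0$, $\phi$ non-increasing and $\rho\le\rho_0$, of each of the following kinds.
\begin{enumerate}
\item[(i)] A single pair such that, for every $q\in\NN^*$,
\[
d_n(T)\le C_q\sqrt n\,(n/T)^{q/2}\qquad(1\le n\le T).
\]
In particular $\sup_{n\le T^{1-\eps}}d_n(T)=O(T^{-\infty})$ for every $\eps\in(0,1)$.
\item[(ii)] For each $q\in\NN^*$, a pair with compactly supported kernel such that, for some $c,C>0$,
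\[
\frac c{\sqrt n}\,(n/T)^{q/2}\le d_n(T)\le C\sqrt n\,(n/T)^{q/2}\qquad(T\ge Cn).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:lower}
Suppose that Assumption \ref{A} holds. In each case below there is $c>0$ such that the stated bound holds for all large $T$ and all $n$.
\begin{enumerate}
\item[(i)] If $\rho<\frac\tau{1+\tau}$, or if $h$ is non-decreasing and $\phi,b\ge0$, then $d_n(T)\ge cT^{-1/2}$.
\item[(ii)] If Assumption \ref{B} holds, $(h,\phi)$ is regular, $\inf h>0$ and $\phi$ has compact support, then $d_n(T)\ge cT^{-q/2}$ for some finite $q$.
\item[(iii)] In all cases, $d_n(T)\ge c\,n^{-1/2}e^{-2h(0)T/n}$.
\end{enumerate}
\end{theorem}

\begin{remark}
\begin{enumerate}
\item Without marks $\tau=1/3$. The rate $T^{-1/2}$ cannot be beaten for $\rho<1/4$, and every power can be beaten once $\rho$ may exceed $1/2$.
\item If $(g,b)=(1,1)$ with probability $\eps^3$ and $(g,b)=(\eps,0)$ otherwise, then $\tau\le2\eps/3$. Marks therefore allow superpolynomial rates with arbitrarily weak interaction. The two thresholds $\tau/(1\pm\tau)$ are equivalent as $\tau\to0$. We do not close the gap between them for fixed $\tau$, nor the factor $n$ in Theorem \ref{thm:main}(ii).
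\item Sampling is essential. By Theorem \ref{thm:lower}(iii), a superpolynomial rate along $n\le T$ requires $T/n\gg\ln T$. For the whole path, testing with the largest jump gives $d_W(F^{(T)},\ts B)\ge cT^{-1/2}$ for $T\ge1$. We make no claim on the exact order of that distance.
\end{enumerate}
\end{remark}

Theorem \ref{thm:main} follows from the next two results.

\begin{theorem}\label{thm:borel}
Under the hypotheses of Theorem \ref{thm:main}, let $Q\in\{2,3,\dots,\infty\}$ and let $\mathbf y_q\in\RR^q$ be arbitrary for the integers $2\le q\le Q$. There is a regular pair satisfying \eqref{C}, with $\inf h>0$, $\phi$ non-increasing and $\rho\le\rho_0$, such that $\bc_1=0$ and $\bc_q=\mathbf y_q$ for all these $q$. If $Q<\infty$, its kernel has compact support.
\end{theorem}

\begin{theorem}\label{thm:dist}
Under Assumption \ref{B}, let $(h,\phi)$ be regular with $\inf h>0$, and let $q\in\NN^*$.
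\begin{enumerate}
\item[(i)] If $q$ is the least positive integer with $(\gamma_{q+2},\beta_{q,0})\ne(0,0)$, then $\liminf_{T\to\infty}T^{q/2}d_1(T)>0$.
\item[(ii)] If \eqref{C} holds and $\bc_j=0$ for all $j<q$, then $d_n(T)\le C\sqrt n\,(n/T)^{q/2}$ for $1\le n\le T$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:borel}]
\textbf{Step 1: a refractory period.}
Let $\phi_0=\one_{[0,1]}$. Let $h_{0,a}$ equal $a$ on $(-\infty,0]$, equal $\eps_0$ on $[1,\infty)$, and be affine in between. Choose $0<a_-<a_+$ with $pa_-<\frac\tau{1-\tau}<pa_+<\rho_0$, and let $a\in[a_-,a_+]$.

If $\eps_0=0$, each event with $b=1$ switches the process off for one unit of time. Hence $\Lambda_t=a(t-H^b_t)+O(1)$, that is, $(1+ap)\Lambda_t=at-aM^b_t+O(1)$. So $\sigma^2=a/(1+ap)$ and $\pi(f)=-a\sigma^2\vartheta(fb)/(1+ap)$. By \eqref{eq:chi} and \eqref{eq:third},
\[
\chi_1=\frac{\sigma^2}{1+ap},\qquad \chi_2=\frac{\sigma^2\vartheta(gb)}{1+ap},\qquad
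6\gamma_3=\sigma^2m_{g,3}\Big(1-\frac{ap}{\tau(1+ap)}\Big).
\]
Thus $\chi_1,\chi_2>0$ on $[a_-,a_+]$, while $\gamma_3>0$ at $a_-$ and $\gamma_3<0$ at $a_+$. By continuity (Lemma \ref{lem:cum}) we can fix $\eps_0\in(0,a_-/2)$ for which these inequalities persist. Then fix $\eps_1\in(0,\min(1,\eps_0/2))$, small enough for Lemma \ref{lem:cramer} and such that $p(a_++\eps_1)(1+\eps_1)\le\rho_0$.

\medskip\noindent\textbf{Step 2: the available directions.}
A \emph{profile} is a non-increasing step function $w$ on $[0,1]$ with positive rational values and integral $1$, extended by $0$. Write $W(s)=\int_0^sw$. For $q\ge2$, Lemma \ref{lem:key} moves $\bc_q$ in the directions
\begin{equation}\label{eq:e}
\be(q,k,w)=\begin{cases}(1,0,\dots,0)&\text{if }k=q,\\[2pt]
\Big(0,\,-1,\,\big(\binom ki\int_0^1(1-W)^iW^{k-i}\,ds\big)_{1\le i\le k}\Big)&\text{if }k=q-2.\end{cases}
\end{equation}
These vectors span $\RR^q$. To see this, note that the polynomials $1$ and $(1-x)^ix^{k-i}$, $1\le i\le k$, are linearly independent. So it suffices to show that a polynomial $P$ with $\int_0^1P(W(s))\,ds=0$ for all profiles is zero. For rationals $0<s\le x<1$, the two-step profile with break at $s$ and $W(s)=x$ gives
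\[
\frac sx\int_0^xP+\frac{1-s}{1-x}\int_x^1P=0.
\]
Letting $s\to0$ yields $\int_x^1P=0$ for all such $x$, so $P=0$.

For each $q$, choose a basis of $\RR^q$ among the vectors \eqref{eq:e}. List all the chosen vectors as $\be_m=\be(q_m,k_m,w_m)$, $m\ge1$, with $q_m$ non-decreasing. Let $\Phi_m(h,\phi)$ be the coordinate along $\be_m$ of $\bc_{q_m}-\mathbf y_{q_m}$ in the chosen basis, and let $\Phi_0=-\gamma_3$. We seek a common zero of the $\Phi_m$.

\medskip\noindent\textbf{Step 3: induction over scales.}
We construct boxes $\mathcal B_m=[a_-,a_+]\times\prod_{i=1}^m[-A_i,A_i]$, compactly supported step kernels $\phi_m\ge\phi_{m-1}$ with rational values, and $\alpha_m$-Lipschitz functions $h_{m,\bu}$, continuous in $\bu\in\mathcal B_m$ for the supremum norm. We start from Step 1, with $\alpha_0=a_+$, and require:
\begin{enumerate}
\item[(a)] for $m\ge1$, $\phi_m-\phi_{m-1}$ is non-increasing and, on $\mathcal B_m$,
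\[
\|h_{m,\bu}-h_{m-1,\bu}\|_\infty+|\alpha_m-\alpha_{m-1}|+\|\phi_m-\phi_{m-1}\|_\infty+\int(1+t)^{\frac{q_m}2-1}(\phi_m-\phi_{m-1})\,dt\le2^{-m}\eps_1;
\]
\item[(b)] $\chi_1,\chi_2>0$ on $\mathcal B_m$;
\item[(c)] for $0\le i\le m$, $\Phi_i$ is positive on the upper $i$-th face of $\mathcal B_m$ and negative on the lower one.
\end{enumerate}
Here $h_{m-1,\bu}$ ignores the last coordinate of $\bu$.

Suppose that stage $m-1$ is built. By compactness and (b), there is $A_m$ such that
\[
\tfrac12m_{g,2}\,\chi_1\chi_2^{k_m}A_m>1+|\Phi_m|\qquad\text{on }\mathcal B_{m-1}.
\]
Apply Lemma \ref{lem:key} with $(q_m,k_m,w_m)$ and $u=u_m\in[-A_m,A_m]$. As $\ell\to\infty$, uniformly on $\mathcal B_m$, the quantities $\chi_1,\chi_2,\Phi_0,\dots,\Phi_{m-1}$ change by $o(1)$, and $\Phi_m$ changes by $\frac12m_{g,2}\chi_1\chi_2^{k_m}u_m+o(1)$. The inequalities (b) and (c) of stage $m-1$ hold with a margin, again by compactness. So (a), (b) and (c) hold at stage $m$ for a large enough $\ell$.

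\medskip\noindent\textbf{Step 4: conclusion.}
By (c) and the Poincar\'e--Miranda theorem, $\Phi_0,\dots,\Phi_m$ all vanish at $(h_{m,\bu^{(m)}},\phi_m)$ for some $\bu^{(m)}\in\mathcal B_m$. If $Q<\infty$, we take this pair for the last index $m$.

If $Q=\infty$, extract a subsequence along which every coordinate of $\bu^{(m)}$ converges. By (a), along it $h_{m,\bu^{(m)}}$ converges uniformly to some $h$, and $\phi_m$ increases to some $\phi$. Since $q_m\to\infty$, (a) also shows that all moments of $\phi$ are finite. These pairs and their limit therefore form a regular family, and continuity gives $\Phi_i(h,\phi)=0$ for all $i$.

In both cases (a) gives $h\ge\eps_0/2$, $\rho\le\rho_0$ and the hypotheses of Lemma \ref{lem:cramer}, hence \eqref{C}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dist}]
Put $t=T/n$. Doob's inequality bounds $d_n(T)$ by a constant, so we may assume that $t$ is large. Let $M'$ be the compensated process started empty at time $t$ and driven by $N$. Let $G\sim\mathcal N(0,\ts^2)$ be independent of $N$. We compare
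\[
S=t^{-1/2}(M_t,\,M_{2t}-M_t)\qquad\text{and}\qquad S'=(G,\,t^{-1/2}M'_{2t})
\]
conditionally on the part of $N$ that matters after time $2t$.

\medskip\noindent\textbf{Step 1: localization.}
Let $J=\lceil t^{9/10}\rceil$ and $m=t/J$. For $1\le j\le2J$, let $N_j$ be the restriction of $N$ to the cell $((j-1)m,jm]$. Let $U_j$ be the increment over this cell of the compensated process started empty at time $\max(j-2,0)m$, clipped to $[-Cm,Cm]$ for a large constant $C$. For $j>J$, define $U'_j$ likewise with starting time $\max(j-2,J)m$. Both are functions of $(N_{j-1},N_j)$, and $U'_j=U_j$ for $j\ge J+2$. Put
\[
\hat S=t^{-1/2}\Big(\sum_{j\le J}U_j,\ \sum_{j>J}U_j\Big),\qquad \hat S'=\Big(G,\ t^{-1/2}\sum_{j>J}U'_j\Big).
\]
By Lemma \ref{lem:forget} and Poisson tail bounds, $\hat S-S$ and $\hat S'-S'$ are $O(t^{-\infty})$ in $\LL^1$, hence in every $\LL^r$ by interpolation. Let $\varphi,\varphi'$ be the characteristic functions of $\hat S,\hat S'$ given $N_{2J}$.

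\medskip\noindent\textbf{Step 2: low frequencies.}
We use the following bound \cite[Chapter 9]{FMN}: a sum of $k$ variables bounded by $A$, with a dependency graph of maximal degree $D$, has an $r$-th cumulant of modulus at most $2^{r-1}r^{r-2}k(D+1)^{r-1}A^r$. It applies with $D=2$, with or without conditioning on $N_{2J}$.

By polarization, for complex $|\theta|\le2t^{1/10}$, the terms of degree $r\ge3$ in $\ln\varphi$ and $\ln\varphi'$ are at most $J(Ct^{-3/10})^r$. Their sum is $O(1)$, and their sum over $r>r_0:=4q+3$ is $O(t^{-q})$. The conditional means are $O(m/\sqrt t)$ and the conditional covariance matrices are $\ts^2I+o(1)$. Therefore $|\varphi|+|\varphi'|\le Ce^{-c|\theta|^2}$ if moreover $|\operatorname{Im}\theta|\le2$.

The same expansion without conditioning, together with \eqref{eq:exp}, gives for fixed real $\theta$
\[
\ln\EE e^{\ii\theta M_t/\sqrt t}=-\frac{\ts^2\theta^2}2+\sum_{j=1}^qt^{-j/2}\big(\gamma_{j+2}(\ii\theta)^{j+2}+\beta_{j,0}(\ii\theta)^j\big)+O(t^{-(q+1)/2}).
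\]
Choosing $\theta$ for which the term $j=q$ is non-zero proves (i).

Assume now the hypotheses of (ii). Expand the conditional cumulants of order $r\le r_0$ by multilinearity. Only sets of consecutive indices contribute. Those containing $2J$ lie in $[J+2,2J]$, so they contribute equally to $\hat S$ and $\hat S'$. The others are unaffected by the conditioning. Hence the \emph{difference} of the conditional cumulants of $\hat S$ and $\hat S'$ equals the difference of their unconditional cumulants. By \eqref{eq:exp}, it is $O(t^{-q/2})$. Thus
\[
|\ln\varphi-\ln\varphi'|\le Ct^{-q/2}(1+|\theta|)^{r_0}.
\]
The inequality $|e^x-e^y|\le|x-y|\max(|e^x|,|e^y|)$ and Cauchy's estimates give
\begin{equation}\label{eq:low}
|\partial^a(\varphi-\varphi')(\theta)|\le Ct^{-q/2}e^{-c|\theta|^2}\qquad(\theta\in\RR^2,\ |\theta|\le t^{1/10},\ |a|\le4).
\end{equation}

\noindent\textbf{Step 3: high frequencies.}
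Let $\theta\in\RR^2$ with $\frac12t^{1/10}\le|\theta|\le2t^{q+1}$, and choose $i$ with $|\theta_i|\ge|\theta|/2$. Let $\mathcal J$ be the set of multiples of $4$ in the $i$-th half of $\{1,\dots,2J\}$ at distance at least $3$ from its ends. Conditioning on $(N_j)_{j\notin\mathcal J}$ and using independence,
\[
\EE|\varphi(\theta)|\le\prod_{j\in\mathcal J}\EE\,\Big|\EE\big[e^{\ii\theta_i(U_j+U_{j+1})/\sqrt t}\mid N_{j-1},N_{j+1}\big]\Big|.
\]
Up to $O(t^{-\infty})$ in $\LL^1$, $U_j+U_{j+1}$ is an increment of the compensated process started at $(j-2)m$. By \eqref{C}, each factor is at most $1-ct^{-4/5}$. Since $|\mathcal J|\ge ct^{9/10}$, we get $\EE|\varphi(\theta)|=O(t^{-\infty})$. The same holds for $\varphi'$, using the Gaussian factor when $i=1$.

A derivative of order at most $4$ of $\varphi$ or $\varphi'$ differs from the corresponding difference quotient of step $s$ by $O(s)$ in $\LL^1$, because $\hat S,\hat S'$ have bounded fifth moments. Taking for $s$ an arbitrary negative power of $t$ gives
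\begin{equation}\label{eq:high}
\EE|\partial^a\varphi(\theta)|+\EE|\partial^a\varphi'(\theta)|=O(t^{-\infty})\qquad(t^{1/10}\le|\theta|\le t^{q+1},\ |a|\le4).
\end{equation}

\noindent\textbf{Step 4: coupling and telescoping.}
Add to $\hat S$ and $\hat S'$ an independent $\mathcal N(0,t^{-2q}I)$ vector, and let $f,f'$ be the resulting densities given $N_{2J}$. Frequencies above $t^{q+1}$ now contribute $O(t^{-\infty})$. Fourier inversion with \eqref{eq:low} and \eqref{eq:high} yields
\[
\EE\sup_{x\in\RR^2}(1+|x|^4)\,|f(x)-f'(x)|\le Ct^{-q/2}.
\]
We have $\Wc(f,f')\le C\int|x|\,|f-f'|\,dx$. Hence $M$ and $(G,M')$ can be coupled anew so that their driving measures agree after time $2t-m$ and $\EE|S-S'|\le Ct^{-q/2}$.

By Lemma \ref{lem:forget}, the increments of each process after $2t$ are within total $\LL^1$ distance $O(t^{-\infty})$ of those of the process started empty at $2t-m$. The latter is common to both. Let $\Delta_n$ be the $\Wc$ distance between $t^{-1/2}(M_{jt}-M_{(j-1)t})_{j\le n}$ and $\mathcal N(0,\ts^2I_n)$. Since $M'$ is a shifted copy of $M$, independent of $G$,
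\[
\Delta_n\le\Delta_{n-1}+Ct^{-q/2},\qquad\Delta_0=0.
\]
Finally $d_n(T)\le\Delta_n/\sqrt n\le C\sqrt n\,t^{-q/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (i), apply Theorem \ref{thm:borel} with $Q=\infty$ and all $\mathbf y_q=0$, then Theorem \ref{thm:dist}(ii). For (ii) with $q\ge2$, take $Q=q$, $\mathbf y_j=0$ for $j<q$, and $\mathbf y_q=(1,0,\dots,0)$. For $q=1$, take the pair $(h_{0,a_-},\phi_0)$, which has $\gamma_3>0$ and satisfies \eqref{C} by Lemma \ref{lem:cramer}. Theorem \ref{thm:dist} and \eqref{eq:mono} give both bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By \eqref{eq:mono} it suffices to bound $d_1$.

(i) Let $D_{u,x}$ be the effect of adding the atom $(u,0,x)$ to $N$, and let $\EE_u$ denote expectation given $N$ before $u$. The Volterra estimate \cite[Lemma 4.1.2]{M} states that
\[
\EE_u|D_{u,x}\lambda_t|\le\frac{|b(x)|}{m_{b,1}}\psi(t-u),\qquad\psi=\sum_{j\ge1}(\alpha m_{b,1}|\phi|)^{*j},\qquad\|\psi\|_{\LL^1}=\frac\rho{1-\rho}.
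\]
Given the past, $D_{u,x}M_t-g(x)$ is therefore centred with variance at most $C|b(x)|$. Let $\theta=s/\sqrt T$, with $0<s\le1\le T$ and $u<t\le T$. Taylor's formula and the Cauchy--Schwarz inequality give
\[
\big|\EE_uD_{u,x}e^{\ii\theta M_t}-\ii\theta g(x)\big|\le C\theta\big(g(x)+|b(x)|^{1/2}\big)Z_u+C\theta^2\big(g(x)^2+|b(x)|\big),
\]
where $Z_u=(\EE_u\min(2,|\theta M_t|)^2)^{1/2}$. We have $Z_u\le2$ and $\EE Z_u\le Cs$. The $\lambda_u$ are uniformly integrable, being dominated by the stationary linear intensity with parameters $h(0)$, $\alpha|\phi|$, $|b|$. Thus $\EE[\lambda_uZ_u]=o_s(1)$, where $o_s(1)\to0$ as $s\to0$, uniformly in $u,t,T$.

For square integrable Poisson functionals, $\Cov(F,G)=\EE\int\EE_u[DF]\,\EE_u[DG]\,du\,dz\,\vartheta(dx)$, where $D$ adds the atom $(u,z,x)$ \cite{LP}. Apply this to a truncation of $\lambda_t$ and to $e^{\ii\theta M_t}$, and remove the truncation by dominated convergence. Since $\vartheta(|b|g^2)$ and $m_{b,2}$ are finite,
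\[
\Cov(\lambda_t,e^{\ii\theta M_t})=\ii\theta\,(c_t+o_s(1)),\qquad c_t=\EE\int_0^t\!\!\int\lambda_u\,g(x)\,D_{u,x}\lambda_t\,\vartheta(dx)\,du .
\]
Put $K=\vartheta(e^{\ii\theta g}-1-\ii\theta g)=-\frac12m_{g,2}\theta^2-\frac\ii6m_{g,3}\theta^3+O(\theta^4)$ and $a(t)=\int_t^T\EE\lambda_u\,du$. Solving the equation $\frac d{dt}\EE e^{\ii\theta M_t}=K\,\EE[\lambda_te^{\ii\theta M_t}]$ gives
\[
\EE e^{\ii\theta M_T}=e^{Ka(0)}+\int_0^TKe^{Ka(t)}\Cov(\lambda_t,e^{\ii\theta M_t})\,dt.
\]
Since $Ka(t)=O(s^2)$, taking imaginary parts yields
\[
-\EE\sin(\theta M_T)=\theta^3\Big(\frac{m_{g,3}}6\,a(0)+\frac{m_{g,2}}2\int_0^Tc_t\,dt+T\,o_s(1)\Big).
\]
In the monotone case $D_{u,x}\lambda_t\ge0$, so $c_t\ge0$. In general,
\[
\frac{m_{g,2}}2\int_0^T|c_t|\,dt\le\frac\rho{\tau(1-\rho)}\cdot\frac{m_{g,3}}6\,a(0),
\]
and the first factor is less than $1$ when $\rho<\tau/(1+\tau)$. As $a(0)/T\to\sigma^2>0$, a small fixed $s$ gives $|\EE\sin(sF_1^{(T)})|\ge cT^{-1/2}$ for large $T$. The corresponding Gaussian expectation is zero.

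(ii) We use the classical transfer operator method. Let $\phi$ vanish outside $[0,\ell_0]$. The configurations in successive windows of length $\ell_0$ form a Markov chain. Its transition density $P(\omega,\omega')$ with respect to the marked unit-rate Poisson law $\mathsf Q$ is positive and at most $C^{1+|\omega'|}$. The increment $\Delta(\omega,\omega')$ of $M$ is $O(1+|\omega'|)$.

The kernels $Pe^{\theta\Delta}$ thus define an entire family of Hilbert--Schmidt operators on $\LL^2(\mathsf Q)$. For real $\theta$, Jentzsch's theorem \cite[Chapter V]{Sch} says that the spectral radius $e^{\ell_0\Gamma(\theta)}$ is a simple, strictly dominant eigenvalue with positive left and right eigenfunctions. Hence $\Gamma$ is real analytic on $\RR$.

The empty configuration is an atom of $\mathsf Q$. So $(j\ell_0)^{-1}\ln\EE e^{\theta M_{j\ell_0}}\to\Gamma(\theta)$ for real $\theta$, and uniformly in a complex neighbourhood of $0$. If $\gamma_r=0$ for all $r\ge3$, then $\Gamma(\theta)=\ts^2\theta^2/2$ on $\RR$. This is impossible as $\theta\to-\infty$, since $M_t\ge-m_{g,1}\bar ht$. Theorem \ref{thm:dist}(i) concludes.

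(iii) For every $t>0$, $M_t/\sqrt t$ has an atom of mass at least $e^{-h(0)t}$, from the absence of events. A tent function of width $ce^{-h(0)t}$ centred there gives $d_1(t)\ge c'e^{-2h(0)t}$.
\end{proof}

\section{Technical Lemmata}\label{sec:tech}

Assumption \ref{B} is in force throughout this section.

\subsection{Results on regular Hawkes processes}

\begin{lemma}\label{lem:forget}
Let $\lambda,\lambda'$ be the intensities of two solutions for the same regular pair, driven by the same $N$ after time $s$. Then $\EE|\lambda_t-\lambda'_t|\le\Psi(t-s)$ for $t>s$ in the following cases.
\begin{enumerate}
\item[(a)] Both are built from $N$ and started empty at times in $[-\infty,s]$. Here $\Psi(t)=\bar h\int_t^\infty\psi$, which is $O(t^{-\infty})$ uniformly on regular families.
\item[(b)] $\phi$ vanishes outside $[0,\ell_0]$, and the two pasts are arbitrary but independent of $N$ after $s$. Here $\Psi(t)=\bar h\,\bar\rho^{\,t/\ell_0-1}$.
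\end{enumerate}
\end{lemma}

\begin{proof}
This is the coupling argument of \cite{BM}. Put $d(t)=\EE|\lambda_{s+t}-\lambda'_{s+t}|\le\bar h$, $k=\alpha p\phi$ and $\psi=\sum_{i\ge1}k^{*i}$. In case (a), $d\le\bar h\int_\cdot^\infty k+k*d$, and $\Psi$ is a supersolution of this inequality. Moreover $\int t^j\psi\le\sum_ii^j\bar\rho^{\,i-1}\int t^jk$. In case (b), $\sup_{t>(j+1)\ell_0}d(t)\le\bar\rho\sup_{t>j\ell_0}d(t)$ for all $j\ge0$.
\end{proof}

We extend $\Psi$ by $\max(1,\Psi(0))$ to negative arguments.

\begin{lemma}\label{lem:cum}
Let $\kappa$ be the joint cumulant measure of $r$ random measures, each of the form $H^f$ or $M^f$ with $f$ bounded. Let $\kappa'$ be the same measure for another past before time $0$. The pasts may be empty or stationary or, if $\phi$ has compact support, deterministic. For $I=\prod_i(j_i,j_i+1]$ with $j_i\in\NN$,
\begin{equation}\label{eq:cum}
|\kappa|(I)\le C\,\Psi\Big(\frac{\max j_i-\min j_i}r-1\Big)^{1/2},\qquad
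|\kappa-\kappa'|(I)\le C\,\Psi\Big(\frac{\max j_i}{2r}-1\Big)^{1/2},
\end{equation}
where $C$ depends only on $r$, $\bar h$ and the bounds on the functions $f$. Consequently:
\begin{enumerate}
\item[(i)] \eqref{eq:exp}, and its analogue for these random measures, holds uniformly on regular families. If $\phi$ vanishes outside $[0,\ell]$ and $t\ge\ell\ln^2\ell$, the remainder is $O(\ell^{-\infty})$, with constants depending on the pair only through $\bar h$ and $\bar\rho$.
\item[(ii)] On a regular family, $\sigma^2,\varsigma^2,\chi_1,\chi_2$ and the $\bc_q$ are continuous for $\|h-h'\|_\infty+\|\phi-\phi'\|_{\LL^1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
On a unit interval, each measure has total variation at most $C(1+P)$, with $P$ Poisson of mean $\bar h$. Suppose that one factor is replaced by its version for an intensity $\lambda'$ with $\EE|\lambda-\lambda'|\le\epsilon$ on that interval. By the Cauchy--Schwarz inequality, each moment measure then changes by at most $C\sqrt\epsilon$ in total variation on $I$.

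Restart the process empty at the beginning of the largest gap between the intervals, and replace the factors after the gap accordingly. The new cumulant vanishes by independence, so Lemma \ref{lem:forget} gives the first bound. The same lemma gives $|\kappa-\kappa'|(I)\le C\Psi(\min j_i)^{1/2}$. Either $\min j_i$ or $\max j_i-\min j_i$ is at least $\frac12\max j_i$, and the second bound follows.

The stationary measure $\kappa^\infty$ is the image of $du\otimes\check\kappa(dv)$ under $(u,v)\mapsto(u,u+v_2,\dots,u+v_r)$, for a signed measure $\check\kappa$ with finite absolute moments. Thus
\[
\kappa^\infty((0,t]^r)=\int\big(t-\operatorname{diam}\{0,v_2,\dots,v_r\}\big)_+\,\check\kappa(dv),
\]
which is affine in $t$ up to a tail integral. For $i,j\ge1$, $\kappa^\infty((0,t]^i\times(t,2t]^j)$ converges to $\kappa^\infty((-\infty,0]^i\times(0,\infty)^j)$. Finally, $\kappa-\kappa^\infty$ is a finite measure on $(0,\infty)^r$. By \eqref{eq:cum}, all remainders are at most $C\sum_{j\ge t-2}j^r\Psi(j/(2r)-1)^{1/2}$. This proves (i).

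For two pairs driven by the same $N$, we have $\EE|\lambda_t-\lambda'_t|\le(\|h-h'\|_\infty+\alpha\bar h\|\phi-\phi'\|_{\LL^1})/(1-\bar\rho)$. Cumulants at a fixed time are therefore continuous, and (ii) follows from the uniformity in (i).
\end{proof}

\subsection{A weak feedback on a long time scale}

Let $\phi$ be a step function with support in $[0,\ell_0]$ and rational values. These values lie in $\delta\NN$ for some $\delta>0$. Let $h$ range over a set for which the pairs $(h,\phi)$ form a regular family and $h\ge\underline h>0$. Fix $q\ge2$, $k\in\{q-2,q\}$, a profile $w$ and $A>0$. For $|u|\le A$ and $\ell$ the fourth power of a large integer, put
\[
\eta=u\,\ell^{-q/2},\qquad\nu=\ell^{-q/2-1/4},\qquad\delta'=2\bar h\,w(0)\,\nu\ell,\qquad\epsilon=\frac1{20(k+1)}.
\]
Let $v=\varsigma^2\int w^2$, and define Hermite polynomials by $e^{zy-vz^2/2}=\sum_j\He_j(y)z^j/j!$. Let $f(y)=\He_k(y)\zeta(\ell^{-\epsilon}y)$, where $\zeta$ is a smooth cutoff equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. The supremum and the Lipschitz constant of $f$ are $O(\ell^{1/20})$. Define $\phi'=\phi+\nu\,w(\cdot/\ell)$ and, for $j\in\mathbb Z$,
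\[
h'(j\delta+x)=\begin{cases}
h(j\delta)\Big[1+\eta\,f\Big(\dfrac{x/\nu-p\sigma^2\ell}{\sqrt\ell}\Big)\Big]&\text{if }0\le x\le\delta',\\[8pt]
h\Big(j\delta+\delta\,\dfrac{x-\delta'}{\delta-\delta'}\Big)&\text{if }\delta'\le x\le\delta .
\end{cases}
\]
Primes on other quantities refer to the pair $(h',\phi')$.

\begin{lemma}\label{lem:key}
The kernel $\phi'$ is a step function with rational values, and $h'$ depends continuously on $(h,u)$. As $\ell\to\infty$, uniformly in $h$ and $u$:
\begin{enumerate}
\item[(i)] $h'$ is $(\alpha+o(1))$-Lipschitz, and $\|h'-h\|_\infty+\|\phi'-\phi\|_\infty+\int(1+t)^{q/2-1}(\phi'-\phi)\,dt\to0$;
\item[(ii)] $\chi'_i=\chi_i+o(1)$ for $i=1,2$, $\bc'_j=\bc_j+o(1)$ for $j<q$, and
\[
\bc'_q=\bc_q+\tfrac12m_{g,2}\,\chi_1\chi_2^k\,u\,\be(q,k,w)+o(1).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The number $\nu$ is rational, and continuity follows from Lemma \ref{lem:cum}(ii). Since $\underline h\le\sigma^2\le\bar h$ and $w(0)\ge1$, the term in $f$ vanishes at $x=0$ and $x=\delta'$. So $h'$ is continuous. Its slope is $O(|\eta|\ell^{1/20}/(\nu\sqrt\ell))=O(\ell^{-1/5})$ on the first piece, and at most $\alpha\delta/(\delta-\delta')$ on the second. As $\delta'=O(\ell^{-1/4})$ and $\nu\ell^{q/2}=\ell^{-1/4}$, (i) follows. We now prove (ii).

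\medskip\noindent\textbf{Step 1: an exact comparison formula.}
Let $R\in\{\ln^2\ell,\,2\ln^2\ell\}$ and $S=2R\ell$. Work on the canonical space of marked configurations on $(0,S]$. The laws $\PP,\PP'$ of the two processes are equivalent, and $\lambda,\lambda'$ are now two functionals of the same path. Put
\[
Y_t=\ell^{-1/2}\Big(\int_{(0,t)}w\Big(\frac{t-s}\ell\Big)H^b(ds)-p\sigma^2\ell\Big).
\]
The kernel $\phi$ contributes a multiple of $\delta$ to the argument of $h'$. The kernel $\phi'-\phi$ contributes at most $\delta'$ if $H^b([t-\ell,t))\le2\bar h\ell$. Hence
\begin{equation}\label{eq:feedback}
\lambda'_t=\lambda_t\,(1+\eta f(Y_t))
\end{equation}
outside an event of probability $O(e^{-c\ell})$ under both laws.

Let $\Theta=\theta_1\one_{(0,R]}+\theta_2\one_{(R,2R]}$ and $\xi_t=\ell^{-1/2}\Theta(t/\ell)$. Exponentials below are formal series in $(\theta_1,\theta_2)$, truncated at degree $q+2$, and all estimates are coefficientwise. Put
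\[
Z_t=\exp\int_0^t\xi\,dM,\qquad Z'_t=\exp\int_0^t\xi\,dM'=Z_t\exp\Big(-m_{g,1}\int_0^t\xi_s(\lambda'_s-\lambda_s)\,ds\Big).
\]
Let $\EE_t$ be the expectation for the unperturbed dynamics started from the past before $t$. Let $\EE^x_t$ be the same with an additional event of mark $x$ at $t$. Let $V_t$ and $V^x_t$ be the corresponding expectations of $\exp\int_{(t,S]}\xi\,dM$.

The martingale $\EE[Z_S\mid\mathcal F_t]$ is the integral of $Z_{t-}(e^{\xi_tg(x)}V^x_t-V_t)$ against the compensated marked point process (martingale representation, see \cite{LB}). Multiply it by the finite variation process $Z'_t/Z_t$ and take the expectation under $\PP'$. We obtain
\begin{equation}\label{eq:duhamel}
\EE'Z'_S-\EE Z_S=\int_0^S\EE'\Big[(\lambda'_t-\lambda_t)Z'_t\int\big(e^{\xi_tg(x)}V^x_t-(1+\xi_tg(x))V_t\big)\vartheta(dx)\Big]dt .
\end{equation}

\noindent\textbf{Step 2: reduction to the unperturbed process.}
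By \eqref{eq:cum}, $V_t=O(R^C)$, and the part of degree $r$ of $\ln V^x_t-\ln V_t$ is $O(\ell^{-r/2})$, uniformly in the past. The part of degree one is zero, because $M$ is a martingale. The part of degree two is $\frac12m_{g,2}\int_t^S\xi_s^2(\EE^x_t\lambda_s-\EE_t\lambda_s)\,ds$. Set
\[
r_t=1+\int\!\!\int_t^\infty(\EE^x_t\lambda_s-\EE_t\lambda_s)\,ds\,\vartheta(dx).
\]
By Lemma \ref{lem:forget}(b), the integrand decays exponentially. So $r_t$ is a bounded function of the events in $[t-\ell_0,t)$. Since $\xi$ has only two jumps after time $0$, the inner integral in \eqref{eq:duhamel} equals $V_t(\frac12m_{g,2}\xi_t^2r_t+\mathcal E_t)$, where $\mathcal E_t$ is bounded by a deterministic function of integral $O(R\ell^{-1/2})$.

By \eqref{eq:feedback} and $|\eta|\le A/\ell$, we have $Z'_t/Z_t=1+O(R\ell^{-9/20})$ in every $\LL^r$, under both laws. With the Burkholder inequality, $Z_t$ and $Z'_t$ are therefore $O(R^C)$ in every $\LL^r$, under both laws. The relative entropy of $\PP'$ with respect to $\PP$ is at most
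\[
\EE'\int_0^S(\lambda'_t-\lambda_t)^2/\lambda_t\,dt=O(R\ell^{-9/10}).
\]
It dominates the squared Hellinger distance. So $|\EE'X-\EE X|\le CR\ell^{-9/20}(\EE X^2+\EE'X^2)^{1/2}$ for every random variable $X$. We may thus replace $Z'$ by $Z$ and $\EE'$ by $\EE$ in \eqref{eq:duhamel}. Since $Z_tV_t=\EE[Z_S\mid\mathcal F_t]$ almost surely,
\begin{equation}\label{eq:first}
\EE'Z'_S-\EE Z_S=\frac{\eta\,m_{g,2}}2\int_0^S\xi_t^2\,\EE[\lambda_tr_tf(Y_t)Z_S]\,dt+O(R^C\ell^{-q/2-2/5}).
\end{equation}

\noindent\textbf{Step 3: a Gaussian computation.}
By \eqref{eq:cum}, $Y_t-\EE Y_t$ is bounded in every $\LL^r$. For $t\le\ell-\ell^{1/2+2\epsilon}$ we have $\EE Y_t\le-c\ell^{2\epsilon}$, since $w$ is bounded below on $[0,1]$. Then $f(Y_t)=0$ outside an event of probability $O(\ell^{-\infty})$. As $\|f\|_\infty=O(\ell^{k\epsilon})$ and $(k+2)\epsilon\le1/10$, the whole range $t\le\ell$ is absorbed in the error term of \eqref{eq:first}.

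Let $t\ge\ell$. Then $\EE Y_t=O(\ell^{-1/2})$, so $f$ may be replaced by $\He_k$ at a cost $O(\ell^{-\infty})$. In the Poisson imbedding, resample $N$ on $[t-R,t]$. By Lemma \ref{lem:forget}(b), this changes $Y_t$ and $Z_S$ by $O(R^C\ell^{-1/2})$ in every $\LL^r$. By the same lemma, $\lambda_tr_t$ coincides with a function of the original $N$ on $[t-R,t]$, outside an event of probability $O(\ell^{-\infty})$.

Moreover, $\EE[\lambda_tr_t]$ converges exponentially fast to its stationary value. This value is $\chi_1$, because martingale representation gives $\Cov(H^1_t,M^1_t)=\int_0^t\EE[\lambda_sr_s]\,ds+O(1)$. Therefore
\[
\EE[\lambda_tr_tf(Y_t)Z_S]=\chi_1\,\EE[\He_k(Y_t)Z_S]+O(R^C\ell^{-1/2}).
\]
Since $w$ and $\Theta$ are step functions, \eqref{eq:cum} gives
\[
\Var Y_t=v+O(\ell^{-1}),\qquad\Cov\Big(Y_t,\int\xi\,dM\Big)=\chi_2\,(w*\Theta)(t/\ell)+O(\ell^{-1}).
\]
It also shows that the joint cumulants of order at least three which contain $Y_t$ are $O(\ell^{-1/2})$. As a formal series in a further variable $z$,
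\[
\EE\big[e^{zY_t-vz^2/2}Z_S\big]\big/\EE Z_S=\exp\big(z\chi_2\,(w*\Theta)(t/\ell)\big)+O(\ell^{-1/2}).
\]
Take the coefficient of $z^k$, insert it in \eqref{eq:first}, and divide by $\EE Z_S$, whose inverse is $O(R^C)$. Taking logarithms adds an error $O(\eta^2R^C)$. With $c_*=\frac12m_{g,2}\chi_1\chi_2^k$, we obtain
\begin{equation}\label{eq:log}
\ln\EE'Z'_S-\ln\EE Z_S=\eta\,c_*\int_1^{2R}\Theta(s)^2\,(w*\Theta)(s)^k\,ds+O(\ell^{-q/2-1/4}).
\end{equation}

\noindent\textbf{Step 4: identification of the coefficients.}
The integral in \eqref{eq:log} equals
\[
(R-1)\big(\theta_1^{k+2}+\theta_2^{k+2}\big)+\theta_2^2\int_0^1\big(\theta_1(1-W)+\theta_2W\big)^k\,ds .
\]
The coefficient of $\theta_1^i\theta_2^j$ on the left of \eqref{eq:log} is $\ell^{-(i+j)/2}(K'_{i,j}-K_{i,j})(R\ell)$. Both kernels vanish outside $[0,\ell]$, and $\rho'$ stays away from $1$ by (i). So Lemma \ref{lem:cum}(i) lets us use \eqref{eq:exp} for both pairs, with remainder $O(\ell^{-\infty})$. Comparing the two values of $R$ gives, for $i,j\ge1$,
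\begin{align*}
\gamma'_r-\gamma_r&=\ell^{(r-2-q)/2}\big(uc_*\one_{r=k+2}+O(\ell^{-1/4})\big),\\
\beta'_{r,0}-\beta_{r,0}&=\ell^{(r-q)/2}\big(-uc_*\one_{r=k+2}+O(\ell^{-1/4})\big),\\
\beta'_{i,j}-\beta_{i,j}&=\ell^{(i+j-q)/2}\Big(uc_*\one_{i+j=k+2,\ i\le k}\tbinom ki\textstyle\int_0^1(1-W)^iW^{k-i}\,ds+O(\ell^{-1/4})\Big).
\end{align*}
For $k=q$ and for $k=q-2$, these are the stated asymptotics of $\bc'_1,\dots,\bc'_q$.

They also show that $\gamma_2$ and $\gamma_3$ change by $o(1)$. The pair $(h',\phi')$ does not depend on $g$, so the same is true with $g$ replaced by $1$. By \eqref{eq:third}, $\sigma^2$, $\pi(g)$ and $\pi(1)$ change by $o(1)$. By \eqref{eq:chi}, so do $\chi_1$ and $\chi_2$.
\end{proof}

\subsection{The Cram\'er condition}

\begin{lemma}\label{lem:cramer}
Let $a_\pm$, $\eps_0$ and $h_{0,a}$ be as in the proof of Theorem \ref{thm:borel}, and let $\eps_1>0$ be small enough in terms of $a_\pm$ and $\eps_0$. Let $(h,\phi)$ be regular with $\alpha,\bar h\le a_++1$ and $\|h-h_{0,a}\|_\infty\le\eps_1$ for some $a\in[a_-,a_+]$. Suppose that $\phi=\one_{[0,1]}+\phi_*$, where $\phi_*\ge0$ is non-increasing and $\phi_*(0)+\|\phi_*\|_{\LL^1}\le\eps_1$. Then \eqref{C} holds.
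\end{lemma}

\begin{proof}
Shift time so that $s=0$. Let $E_1$ be the event that $N$ has exactly two atoms in $(0,4]\times[0,\bar h]\times\RR$, both with $z\le\eps_0/2$ and $b=1$, the first at a time in $(1,5/4)$ and the second at a time $y\in(3/2,2)$. Its probability is a positive constant, and both atoms are accepted. Given $E_1$ and all the other data, $y$ is uniform.

Let $E_2$ be the event that $\sum_{T_i\le0}\phi_*(-T_i)\le1/8$. By Markov's inequality, $\PP(E_2^c)\le8\bar h\eps_1$. Let $\lambda^*$ be the intensity obtained by setting $y=2$. Let $E_3$ be the event that no atom $(v,z,x)$ with $v>4$ satisfies
\[
|z-\lambda^*_v|\le\alpha\big(\phi_*(v-2)-\phi_*(v-3/2)\big).
\]
By compensation, $\PP(E_3^c\mid E_1)\le\alpha\eps_1$. Hence $E=E_1\cap E_2\cap E_3$ has probability bounded below, and it does not constrain $y$. On $E$, induction over the atoms after time $4$ shows that their acceptance does not depend on $y$. So $M_t-M_0$ depends on $y$ only through its compensator.

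Let $y<y'$ and $d=a-\eps_0\ge a_-/2$. We compare the two intensities $\lambda_v(y)$ and $\lambda_v(y')$, which agree for $v\le y$.
\begin{itemize}
\item For $v\in(y,y']$, both arguments of $h$ are at least $1$. The intensities differ by at most $2\eps_1$.
\item For $v\in(y+1,y'+1]$, the first argument is at most $1/8+2\eps_1\le1/4$ and the second is at least $1$. So $\lambda_v(y)-\lambda_v(y')\in[\frac34d-2\eps_1,\ d+2\eps_1]$.
\item For the other $v>y'$, the intensities differ by at most $\alpha(\phi_*(v-y')-\phi_*(v-y))$, whose integral is at most $\alpha\eps_1(y'-y)$.
\end{itemize}
Thus $y\mapsto M_t-M_0$ has difference quotients between $m_{g,1}d/2$ and $2m_{g,1}d$. On $E$, the conditional law of $M_t-M_0$ therefore has a density at most $C$, carried by an interval of length at most $C$.

For such a law, any phase $\omega$ and a small enough $c$, the set where $\cos(\theta x-\omega)>1-c\min(1,\theta^2)$ has probability at most $1/2$. Its characteristic function thus has modulus at most $1-\frac c2\min(1,\theta^2)$. We have conditioned on a $\sigma$-field containing $\mathcal G_s$, so Jensen's inequality gives \eqref{C}.
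\end{proof}

\end{document}
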